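\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
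\newcommand{\yb}{\mathbf{y}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\proj}{\mathrm{Proj}}

\title{Coefficient-to-Basis Networks: A Short Proof of the Approximation and Generalization Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Liu, Liao and Lin showed that a Coefficient-to-Basis Network (C2BNet) learns a Lipschitz operator at a rate governed by the intrinsic dimension of its inputs. We give a short proof of this theorem. Each coefficient is approximated by one explicit formula, a minimum of cones composed with an orthogonal projection, which a ReLU network computes exactly. The statistical error is bounded by one exponential moment, applied to each output coordinate separately. No charts, partitions of unity, multiplication networks, random embeddings or symmetrization are needed, and the only results we quote are three classical properties of the reach. The proof also gives bounded weights and removes two logarithmic factors from the error bound.
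\end{abstract}

\section{Introduction}

Operator learning seeks to recover a map between function spaces from samples. Many architectures for this task predict a few coefficients and combine them with a basis of the output space \citep{bhattacharya,lu}. The Coefficient-to-Basis Network (C2BNet) of \citet{c2b}, designed for inverse problems, is of this kind. A ReLU network sends $D_1$ grid values of the input to $d_2$ coefficients, and a trainable linear layer sends these to $D_2$ grid values of the output.

The main theorem of \citet[Section 4.2]{c2b} concerns a Lipschitz operator $\Psi$ whose discretized inputs lie on a $d_1$-dimensional manifold and whose outputs lie within $\zeta$ of a $d_2$-dimensional subspace. It provides a coefficient network whose depth, width, number of nonzero parameters and weight bound satisfy
\begin{equation}\label{eq.old.size}
\begin{gathered}
L=O(\log n),\qquad p=O\big(n^{\frac{2d_1}{2+d_1}}\big),\\
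K=O\big(n^{\frac{2d_1}{2+d_1}}\log n+D_1\log n+D_1\log D_1+D_2\big),\qquad \kappa=O(\log n),
\end{gathered}
\end{equation}
such that the least squares estimator $\widehat\Psi$ from $n$ noisy samples obeys
\begin{equation}\label{eq.old}
\EE\,\EE_{u\sim\rho}\Big[\frac1{D_2}\|\widehat\Psi(S_\cX u)-S_\cY\Psi(u)\|_2^2\Big]\le CD_1(\log D_1)\,n^{-\frac2{2+d_1}}\log^3n+8\zeta^2 .
\end{equation}
Here $S_\cX,S_\cY$ are the discretizations and $\rho$ is the law of the input. Most of the work in the proof is imported. The approximation step is Theorem 3.1 of \citet{chen}, which uses an atlas, a partition of unity, and subnetworks for chart selection, Taylor polynomials and approximate multiplication. The statistical step splits the error in two, bounds the parts by two lemmas of \citet{liu}, and quotes a covering estimate.

Several other methods apply to low-dimensional inputs. \citet{shen} and \citet{karnik} first apply a Johnson--Lindenstrauss embedding, such as that of \citet{baraniuk}, and then approximate on a cube. This requires an embedding theorem, and the exponent obtained is the dimension of the cube rather than $d_1$. \citet{nakada} reach the exponent $d_1$ by local polynomials, with constants depending on $D_1$; see \citet{nagler} for recent results on sets of low intrinsic dimension. For Lipschitz targets, the most elementary device is the extension formula of \citet{mcshane}, a minimum of cones. Its exact realization by ReLU networks appears in \citet{beck} and \citet{jentzen}, and recently in \citet{hong}. In the ambient coordinates, however, every cone costs order $D_1$ neurons. The width and size are then multiplied by $D_1$, whereas in \eqref{eq.old.size} the width is free of $D_1$ and the size depends on it additively.

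In this paper, we use two nets of the input set. A fine net supplies the vertices of the cones. A coarse net, whose scale depends only on the reach, spans a subspace of bounded dimension in which the cones are evaluated. The fact that projection onto such a span roughly preserves distances is due to \citet{fmn}; see also \citet[Section 4]{filn}. We need only a crude form of it, which we prove in a few lines. For the statistical error we use an exponential moment argument in the tradition of \citet{barron}, related to the offset processes of \citet{liang}, and the usual rounding of weights \citep[Lemma 5]{sh}. These tools are not new, and all are proved here in the form needed. What we contribute is the following.
\begin{itemize}
\item The two nets reduce the approximation theory to the single formula \eqref{eq.cones}. It gives a network with $O(\varepsilon^{-d_1}+D_1)$ parameters for accuracy $\varepsilon$.
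\item The generalization analysis is reduced to the single inequality \eqref{eq.coordinate}, which involves scalar networks only. It also explains why \eqref{eq.old} is free of $D_2$, although the basis layer has $d_2D_2$ trainable weights. The covering estimate in the original proof leaves these weights out of the count.
\item We obtain \eqref{eq.old} without the factor $(\log D_1)\log n$, and with $\kappa=O(1)$. The original proof bounds $\kappa$ only by a power of $n$.
\end{itemize}

Section \ref{sec.pre} collects the background, and Section \ref{sec.c2b} describes C2BNet. The theorems are stated in Section \ref{sec.theory}, and Section \ref{sec.conclusion} concludes. Appendix \ref{app.main} proves the theorems from three lemmas, which are proved in Appendix \ref{app.lemmas}.

\medskip
\noindent{\bf Notations}: Vectors are bold, and $|\Omega|$ is the volume of $\Omega$. An \emph{$r$-net} of a set is a subset that has a point within distance $r$ of each point of the set. Distances are Euclidean for vectors and uniform for classes of functions.

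\section{Preliminary}\label{sec.pre}

Throughout, $\cM\subset\RR^{D_1}$ is a compact smooth submanifold without boundary, of dimension $d_1\ge1$.

\begin{definition}[Reach \citep{federer}]
The reach $\tau$ of $\cM$ is the supremum of those $t$ for which every point at distance less than $t$ from $\cM$ has a unique nearest point in $\cM$.
\end{definition}

We quote three facts. The first is Theorem 4.18 of \citet{federer}, and the others are Proposition 6.1 and Lemma 5.3 of \citet{nsw}.
\begin{enumerate}[label=(G\arabic*)]
\item For $\xb,\yb\in\cM$, the component of $\yb-\xb$ normal to $\cM$ at $\xb$ has length at most $\|\yb-\xb\|_2^2/(2\tau)$.
\item Every unit-speed geodesic $\gamma$ of $\cM$ satisfies $\|\gamma''\|_2\le1/\tau$.
\item A ball of radius $t\le\tau/4$ centered on $\cM$ meets $\cM$ in a set of surface area at least $c\,t^{d_1}$, where $c>0$ depends only on $d_1$.
\end{enumerate}
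In any subset of $\cM$, take a maximal family of points with mutual distances greater than $s=\min\{r,\tau/2\}$. The balls of radius $s/2$ about these points are disjoint, so (G3) shows that
\begin{equation}\label{eq.net}
\text{every subset of $\cM$ has an $r$-net with at most $C_\cM(1+r^{-d_1})$ points, for all $r>0$.}
\end{equation}
The constant $C_\cM$ depends only on $d_1$, $\tau$ and the surface area of $\cM$.

\begin{definition}[Network class]
A scalar ReLU network of depth $L$ is a composition of $L$ affine maps, with $\ReLU(a)=\max\{a,0\}$ applied entrywise between consecutive ones. The class $\cF_{\rm NN}(a,b,L,p,K,\kappa,R)$ consists of the maps $\RR^a\to\RR^b$ whose coordinates are such networks, each with hidden layers of width at most $p$, at most $K$ nonzero weights and biases, all bounded by $\kappa$, and output bounded by $R$.
\end{definition}

\section{C2BNet for operator learning}\label{sec.c2b}

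Let $\cX$ and $\cY$ be bounded sets in Hilbert spaces of functions on $\Omega_\cX$ and $\Omega_\cY$, for instance $L^2$. The unknown operator is $\Psi:\cX\to\cY$. The maps $S_\cX$ and $S_\cY$ evaluate a function on grids of $D_1$ and $D_2$ points, and $\cU=S_\cX(\cX)$ is the set of discretized inputs. The output grid carries positive quadrature weights $\pi_j$, and we put
\[
\|\vb\|_{S_\cY}^2=\sum_{j=1}^{D_2}\pi_jv_j^2 .
\]
Rescaling the weights does not change the least squares estimator, so we normalize $\sum_j\pi_j=1$.

\begin{assumption}\label{as.Y}
There are orthonormal functions $\omega_1,\dots,\omega_{d_2}$ and $\zeta\ge0$ such that $\proj(v)=\sum_k\langle v,\omega_k\rangle_\cY\,\omega_k$ satisfies $|v-\proj(v)|\le\zeta$ on $\Omega_\cY$ for all $v\in\cY$.
\end{assumption}

We write $W=[S_\cY\omega_1,\dots,S_\cY\omega_{d_2}]\in\RR^{D_2\times d_2}$. With $M_2$ as in Assumption \ref{as.bound} below and $R=M_2|\Omega_\cY|$, the C2BNet class $\cF$ consists of the maps $\fb_{basis}\circ\fb_{coef}$ with
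\begin{equation}\label{eq.class}
\fb_{coef}\in\cF_{\rm NN}(D_1,d_2,L,p,K,\kappa,R),\qquad
\fb_{basis}\in\cF_{\rm NN}(d_2,D_2,1,D_2,d_2D_2,M_2,M_2).
\end{equation}
Thus $\fb_{basis}$ is affine, with parameters bounded by $M_2$. A nonconstant affine map is unbounded, so its output bound refers to the inputs it receives: we require $\|\fb_{basis}\circ\fb_{coef}\|_\infty\le M_2$ on $\cU$.

\section{Approximation and generalization theory}\label{sec.theory}

We work under the hypotheses of \citet{c2b}, and spell out the conventions that their proof uses tacitly.

\begin{assumption}\label{as.bound}
There are $M_1,M_2>0$ such that $|u|\le M_1$ and $|v|\le M_2$ for all $u\in\cX$ and $v\in\cY$.
\end{assumption}

The number $M_2$ also limits the networks in \eqref{eq.class}. As in the original proof, it is taken large enough that the exact basis and coefficients respect those limits:
\begin{equation}\label{eq.normal}
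\max_{j,k}|W_{jk}|\le M_2,\qquad |\langle v,\omega_k\rangle_\cY|\le R,\qquad \|S_\cY\proj(v)\|_\infty\le M_2\qquad(v\in\cY).
\end{equation}
The left-hand sides are bounded and do not involve $M_2$, so this places no restriction on $\cX$, $\cY$ or $\Psi$. Some such choice is necessary. Suppose $\Omega_\cY=[0,1]$, $\omega_1=1$, $d_2=1$, and $\Psi$ maps onto the constants in $[-\frac12,\frac12]$. With $M_2=\frac12$, each coordinate of a network in $\cF$ varies by at most $2M_2R=\frac12$, while the target varies by $1$.

\begin{assumption}\label{as.X}
The set $\cU$ is contained in a manifold $\cM$ as in Section \ref{sec.pre}, with reach $\tau>0$. There is an $L_D$-Lipschitz map $D_\cX:\cU\to\cX$ with $D_\cX(S_\cX u)=u$ for all $u\in\cX$.
\end{assumption}

Compactness of $\cM$ enters the original proof as a hypothesis of the theorem of \citet{chen}. The set $\cU$ may be any subset of $\cM$.

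\begin{assumption}\label{as.Psi}
The operator $\Psi$ is $L_\Psi$-Lipschitz from $\|\cdot\|_\cX$ to $\|\cdot\|_\cY$.
\end{assumption}

From now on, $C$ and the constants in $O(\cdot)$ depend only on $d_1,d_2,M_1,M_2,|\Omega_\cY|,L_\Psi,L_D,\tau$, the surface area of $\cM$, and the noise level $\sigma$ introduced below. They do not depend on $D_1,D_2,\zeta,\varepsilon$ or $n$. In \citet{c2b}, the dependence on $L_D$ is recorded in the proof rather than in the statement.

\subsection{Approximation theory}

\begin{theorem}\label{thm.approx}
Suppose Assumptions \ref{as.Y}--\ref{as.X} hold, and let $0<\varepsilon\le1$. There is a class $\cF$ as in \eqref{eq.class} with
\[
L=O\Big(\log\frac2\varepsilon\Big),\qquad p=O(\varepsilon^{-d_1}),\qquad K=O(\varepsilon^{-d_1}+D_1),\qquad\kappa=O\big(1+\sqrt{D_1}\,\varepsilon^{d_1}\big)
\]
that contains, for each $\Psi$ satisfying Assumption \ref{as.Psi}, a network $\widetilde\Psi$ with
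\[
\sup_{u\in\cX}\|\widetilde\Psi(S_\cX u)-S_\cY\proj(\Psi(u))\|_\infty\le\varepsilon,
\qquad
\sup_{u\in\cX}\|\widetilde\Psi(S_\cX u)-S_\cY\Psi(u)\|_\infty\le\zeta+\varepsilon .
\]
\end{theorem}

The proof is in Appendix \ref{app.approx}. We have $\kappa=O(1)$ as soon as $\varepsilon\le D_1^{-1/(2d_1)}$. As $\varepsilon\to0$, we therefore recover the theorem and corollary of \citet[Section 4.1]{c2b}, with $\kappa=O(1)$ in place of $O(\varepsilon^{-1})$ and with no logarithms in $K$.

\subsection{Generalization error}

Let $u_1,\dots,u_n$ be independent samples from a law $\rho$ on $\cX$. We observe $\ub_i=S_\cX u_i$ and $\widehat\vb_i=S_\cY\Psi(u_i)+\bxi_i$, where $\bxi_i=(\xi_{ij})_{j\le D_2}$ is the noise on the output grid.

\begin{assumption}\label{as.noise}
The vectors $\bxi_i$ are i.i.d.\ and independent of the inputs, and $\EE e^{t\xi_{ij}}\le e^{\sigma^2t^2/2}$ for all $t\in\RR$ and all $j$.
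\end{assumption}

The coordinates of one noise vector may depend on each other in any way. The estimator is any measurable minimizer
\[
\widehat\Psi\in\operatorname*{argmin}_{\fb\in\cF}\frac1n\sum_{i=1}^n\|\fb(\ub_i)-\widehat\vb_i\|_{S_\cY}^2 ,
\]
and the risk of a network $\fb$ is $\cR(\fb)=\EE_{u\sim\rho}\|\fb(S_\cX u)-S_\cY\Psi(u)\|_{S_\cY}^2$.

\begin{theorem}\label{thm.gen}
Suppose Assumptions \ref{as.Y}--\ref{as.noise} hold, and let $n\ge2$. There is a class $\cF$ as in \eqref{eq.class}, not depending on $\Psi$ or $\rho$, with
\begin{equation}\label{eq.size}
L=O(\log n),\qquad p=O\big(n^{\frac{d_1}{2+d_1}}\big),\qquad K=O\big(n^{\frac{d_1}{2+d_1}}+D_1\big),\qquad\kappa=O(1),
\end{equation}
for which
\begin{equation}\label{eq.main}
\EE\,\cR(\widehat\Psi)\le CD_1\,n^{-\frac2{2+d_1}}\log^2n+2\zeta^2 .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app.gen}. The original proof identifies the training norm $\|\cdot\|_{S_\cY}^2$ with $D_2^{-1}\|\cdot\|_2^2$, which is the case $\pi_j=1/D_2$. Theorem \ref{thm.gen} allows arbitrary weights, and $D_2^{-1}\|\cdot\|_2^2\le(D_2\min_j\pi_j)^{-1}\|\cdot\|_{S_\cY}^2$. Since $n\ge2$ and $D_1\ge d_1+1\ge2$, the original statement follows at once.

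\begin{corollary}
Under the assumptions of Theorem \ref{thm.gen}, let the weights be equal, or more generally let $\pi_j\ge1/(4D_2)$ for all $j$. Then the class $\cF$ of that theorem satisfies \eqref{eq.old.size}, and $\widehat\Psi$ satisfies \eqref{eq.old}.
\end{corollary}

The exponent in \eqref{eq.size} is half of the one allowed by \eqref{eq.old.size}. The larger exponent comes from the accuracy $n^{-2/(2+d_1)}$ chosen at the end of the original proof. There, as here, the choice that balances the two errors is $n^{-1/(2+d_1)}$.

\section{Conclusion}\label{sec.conclusion}

The guarantees for C2BNet follow from one formula for the coefficients and one inequality for the risk. The ambient dimension $D_1$ is paid for once, in a projection that does not depend on the accuracy. The output dimension $D_2$ costs nothing, because the loss is an average of scalar losses. The construction is specific to Lipschitz targets, and does not give the faster rates that \citet{chen} obtain for smoother functions.

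\appendix
\section*{Appendix}
\section{Proof of main results}\label{app.main}

\subsection{Proof of Theorem \ref{thm.approx}}\label{app.approx}

The coarse net gives the following lemma, proved in Appendix \ref{app.proj}.

\begin{lemma}\label{lem.proj}
There is a matrix $P\in\RR^{m\times D_1}$ with orthonormal rows and $m=O(1)$ such that $\|\xb-\yb\|_2\le2\|P(\xb-\yb)\|_2$ for all $\xb,\yb\in\cM$.
\end{lemma}

\noindent{\bf The formula.}
For $\xb\in\cU$, let $\alpha_k(\xb)=\langle\Psi(D_\cX\xb),\omega_k\rangle_\cY$, so that $S_\cY\proj(\Psi(u))=W\balpha(S_\cX u)$. By the Cauchy--Schwarz inequality, $\alpha_k$ is Lipschitz with constant $\Lambda=L_\Psi L_D$, and $|\alpha_k|\le R$ by \eqref{eq.normal}. Put $r=\varepsilon/(6\sqrt m\,\Lambda d_2M_2)$. By \eqref{eq.net}, $\cU$ has an $r$-net $\{\xb_i\}$ with $O(\varepsilon^{-d_1})$ points. Define $g_k:\RR^{D_1}\to[-R,R]$ by
\begin{equation}\label{eq.cones}
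g_k(\xb)=\min\Big\{R,\ \min_i\big[\alpha_k(\xb_i)+2\Lambda\|P(\xb-\xb_i)\|_1\big]\Big\}.
\end{equation}
Let $\xb\in\cU$. Lemma \ref{lem.proj} gives $2\|P(\xb-\xb_i)\|_1\ge\|\xb-\xb_i\|_2$, so every entry of the minimum is at least $\alpha_k(\xb)$. The entry of a net point within $r$ of $\xb$ is at most $\alpha_k(\xb)+\Lambda r+2\Lambda\sqrt m\,r$. Hence $0\le g_k-\alpha_k\le\varepsilon/(2d_2M_2)$ on $\cU$, and \eqref{eq.normal} yields
\[
\|W\gb-W\balpha\|_\infty\le\varepsilon/2,\qquad\|W\gb\|_\infty\le M_2+\varepsilon/2\qquad\text{on }\cU .
\]
Take $\widetilde\Psi=\theta W\gb$ with $\theta=M_2/(M_2+\varepsilon/2)$. The factor $\theta$ makes $\theta W$ an admissible basis network, and it changes the output by at most $\varepsilon/2$. This proves the first error bound. Assumption \ref{as.Y} then gives the second.

\medskip
\noindent{\bf The network.}
Repeat the entry $R$ in \eqref{eq.cones} until the number $N$ of entries is a power of two with $\varepsilon^{-d_1}\le N=O(\varepsilon^{-d_1})$. The first hidden layer computes $\ReLU(\pm P\xb/N)$, using at most $2mD_1$ weights. Since $a=\ReLU(a)-\ReLU(-a)$, the second can compute $\ReLU(\pm P(\xb-\xb_i)/N)$ for all $i$, with three parameters per neuron. Since $|a|=\ReLU(a)+\ReLU(-a)$, each entry of \eqref{eq.cones}, divided by $N$, is an affine function of at most $2m$ of these neurons. Now combine the entries in pairs by
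\[
2\min\{a,b\}=\ReLU(a+b)-\ReLU(-a-b)-\ReLU(a-b)-\ReLU(b-a).
\]
After $\log_2N$ such layers, the factors of $2$ cancel the division by $N$, and the output is exactly $g_k$.

This network has depth $\log_2N+3$ and width at most $2mN$. Beyond the first hidden layer it has $O(N)$ neurons, each with $O(1)$ nonzero parameters, so $K=O(N+D_1)$. The biases of the second layer are at most $\|\xb_i\|_2/N\le M_1\sqrt{D_1}\,\varepsilon^{d_1}$ in absolute value. All other parameters are bounded by $\max\{1,2\Lambda,R\}$. These bounds involve $\Psi$ only through $L_\Psi$. \qed

\subsection{Proof of Theorem \ref{thm.gen}}\label{app.gen}

We use two lemmas on scalar functions, proved in Appendices \ref{app.exp} and \ref{app.cover}.

\begin{lemma}\label{lem.exp}
Let $(\ub_i,\eta_i)_{i\le n}$ be i.i.d., with $\eta_i$ independent of $\ub_i\in\cU$ and $\EE e^{t\eta_i}\le e^{\sigma^2t^2/2}$ for all $t$. Let $\cH$ be a class of functions $\cU\to[-B,B]$ that has a $\delta$-net with $\cN$ elements, and put
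\[
Z(h)=\frac34\,\EE h(\ub_1)^2-\frac1n\sum_{i=1}^n\big(h(\ub_i)^2-2\eta_ih(\ub_i)\big).
\]
Then $\EE\sup_{h\in\cH}Z(h)\le(8\sigma^2+2B^2)\,n^{-1}\log\cN+(4B+2\sigma)\delta$.
\end{lemma}

\begin{lemma}\label{lem.cover}
Let $\cG$ be the set of all coordinates of members of $\cF$, as functions on $\cU$. Put
\[
\bar K=d_2K+d_2+1,\qquad q=d_2Lp(p+D_1)+d_2+1,\qquad A=\bar K\max\{1,\kappa,M_1,M_2\}.
\]
For $0<\delta\le1$, the class $\cG$ has a $\delta$-net with at most $\big(6(L+1)qA^{L+3}/\delta\big)^{\bar K}$ elements.
\end{lemma}

\noindent{\bf Choosing the class.}
Let $\varepsilon=n^{-1/(2+d_1)}$. Take $L,p,K$ from Theorem \ref{thm.approx}, and let $\kappa=O(1)$ be the weight bound which that theorem gives when $D_1\le\varepsilon^{-2d_1}$. Then \eqref{eq.size} holds. If $D_1>\varepsilon^{-2d_1}$, then $D_1\varepsilon^2\ge1$, and \eqref{eq.main} follows from the trivial bound $\cR\le4M_2^2$.

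We may therefore assume $D_1\le\varepsilon^{-2d_1}\le n^2$. By Theorem \ref{thm.approx}, some $\widetilde\Psi\in\cF$ has $\cR(\widetilde\Psi)\le(\zeta+\varepsilon)^2$. In Lemma \ref{lem.cover}, $q$ and $A$ are polynomially bounded in $n$ and $L=O(\log n)$. So $\cG$ has a $(1/n)$-net whose size $\cN$ satisfies
\[
\log\cN\le C(\varepsilon^{-d_1}+D_1)\log^2n .
\]

\noindent{\bf Bounding the risk.}
Write $\fb^*=S_\cY\circ\Psi\circ D_\cX$. The estimator minimizes
\[
\cL(\fb)=\frac1n\sum_{i=1}^n\Big(\|\fb(\ub_i)-\fb^*(\ub_i)-\bxi_i\|_{S_\cY}^2-\|\bxi_i\|_{S_\cY}^2\Big).
\]
Assumption \ref{as.noise} forces the noise to be centered, so $\EE\cL(\fb)=\cR(\fb)$ for each fixed $\fb$. Let $Z_j$ be the process of Lemma \ref{lem.exp} with $\eta_i=\xi_{ij}$. Expanding the squares gives, for all $\fb\in\cF$,
\begin{equation}\label{eq.coordinate}
\frac34\cR(\fb)-\cL(\fb)=\sum_{j=1}^{D_2}\pi_jZ_j(f_j-f_j^*)\le\sum_{j=1}^{D_2}\pi_j\sup_{g\in\cG}Z_j(g-f_j^*).
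\end{equation}
Put $\fb=\widehat\Psi$, use $\cL(\widehat\Psi)\le\cL(\widetilde\Psi)$, and take expectations. Lemma \ref{lem.exp} applies to each supremum with $B=2M_2$ and $\delta=1/n$. Since $\sum_j\pi_j=1$, we get
\[
\frac34\,\EE\,\cR(\widehat\Psi)\le(\zeta+\varepsilon)^2+C\,\frac{(\varepsilon^{-d_1}+D_1)\log^2n}{n}.
\]
Finally, $\frac43(\zeta+\varepsilon)^2\le2\zeta^2+4\varepsilon^2$ and $1/n\le\varepsilon^{-d_1}/n=\varepsilon^2=n^{-2/(2+d_1)}$. This proves \eqref{eq.main}. \qed

\section{Proof of lemmas}\label{app.lemmas}

\subsection{Proof of Lemma \ref{lem.proj}}\label{app.proj}

Let the rows of $P$ be an orthonormal basis for the linear span of a $(\tau/64)$-net of $\cM$. By \eqref{eq.net}, we can take $m=O(1)$. The complementary projection $Q=I-P^\top P$ vanishes on the net, so
\begin{equation}\label{eq.flat}
\|Q(\yb-\xb)\|_2\le\tau/32\qquad\text{for all }\xb,\yb\in\cM .
\end{equation}
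We first bound $Q$ on tangent vectors, as in the proof of Landau's inequality. Let $\eb$ be a unit tangent vector at $\xb$, and let $\gamma$ be the geodesic with $\gamma(0)=\xb$ and $\gamma'(0)=\eb$. It exists for all time because $\cM$ is compact. For $t=\tau/4$, Taylor's formula, (G2) and \eqref{eq.flat} give
\[
t\|Q\eb\|_2\le\|Q(\gamma(t)-\xb)\|_2+\frac{t^2}{2\tau}\le\frac\tau{16},\qquad\text{so}\qquad\|Q\eb\|_2\le\frac14 .
\]
Now let $s=\|\yb-\xb\|_2$. If $s\le\tau/2$, split $\yb-\xb$ into its tangential and normal parts at $\xb$. Then (G1) gives $\|Q(\yb-\xb)\|_2\le s/4+s^2/(2\tau)\le s/2$. If $s>\tau/2$, the bound $s/2$ follows from \eqref{eq.flat}. In both cases $\|P(\yb-\xb)\|_2\ge s-s/2=s/2$. \qed

\subsection{Proof of Lemma \ref{lem.exp}}\label{app.exp}

Let $\lambda=1/(8\sigma^2+2B^2)$. Fix $h$, and write $a=h(\ub_1)$ and $t=\lambda(1-2\lambda\sigma^2)a^2\in[0,\lambda a^2]$. Then
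\[
\EE\big[e^{-\lambda(a^2-2\eta_1a)}\,\big|\,\ub_1\big]\le e^{-t}\le1-t+\frac{t^2}2\le1-\lambda a^2+\lambda^2a^2\Big(2\sigma^2+\frac{B^2}2\Big)=1-\frac34\lambda a^2 .
\]
The expectation of the right side is at most $\exp(-\frac34\lambda\EE a^2)$. By independence, $\EE e^{n\lambda Z(h)}\le1$. For the net $\cH_0$, Jensen's inequality now gives
\[
\EE\max_{h\in\cH_0}Z(h)\le\frac1{n\lambda}\log\sum_{h\in\cH_0}\EE e^{n\lambda Z(h)}\le\frac{\log\cN}{n\lambda}.
\]
Replacing $h\in\cH$ by a net element within $\delta$ changes $Z(h)$ by at most $4B\delta+\frac{2\delta}n\sum_i|\eta_i|$. Since $\EE|\eta_i|\le(\EE\eta_i^2)^{1/2}\le\sigma$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem.cover}}\label{app.cover}

A function in $\cG$ consists of $d_2$ scalar networks side by side, followed by one row of the basis layer. It thus has $L+1$ affine layers, separated by ReLU or the identity. After padding the hidden layers with zeros, it has at most $q$ parameters in fixed positions. At most $\bar K$ of them are nonzero, and their absolute values sum to at most $A$.

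Round every parameter toward zero to a multiple of $\beta=\delta/(2(L+1)A^{L+2})$. The result is described by $\bar K$ pairs of a position and a value, so there are at most $(3qA/\beta)^{\bar K}$ possible results. On $\cU$, the outputs of layer $l$ are bounded by $A^{l+1}$, before and after rounding. Hence the largest change $e_l$ in these outputs satisfies $e_0=0$ and
\[
e_l\le Ae_{l-1}+\bar K\beta A^l\le Ae_{l-1}+\beta A^{l+1}.
\]
By induction $e_l\le l\beta A^{l+1}$, so $e_{L+1}\le\delta/2$. Two members of $\cG$ with the same rounding are therefore within $\delta$ of each other. Choosing one member for each rounding that occurs gives the net. \qed

\end{document}
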